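# ON THE PROBABILITY LEVELS ATTAINED AT THE OPTIMUM OF A RANDOM LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is the program

$$\mu=\max c'x,\qquad Ax=b,\quad x\ge 0, \tag{1.1}$$

with an $m\times n$ matrix $A$ and random data. As long as the optimal basis keeps its subscripts, $\mu$ is a linear functional of the solution $X$ of a square system $Bx=b$. PRÉKOPA [1] proved its asymptotic normality for growing $m$ under three conditions. The first is that, with probability tending to 1, $B$ lies in the *maximal star domain* $K$ around its expectation $B_0$, that is, the segment from $B_0$ to $B$ contains no singular matrix. The other two require the linear Taylor term to be asymptotically normal and the remainder to be negligible.

We ask what the first condition says about $X$ by itself. It fixes the sign of $\det B$, and for independent equations this turns out to carry a great deal of information. Let $p_i(x)$ be the probability that, at a fixed point $x$, the left side of the $i$th equation is at least its right side. We call $p_1(X),\dots,p_m(X)$ the *levels* attained by the solution.

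In § 2 we suppose that the equations are independent, that $B$ is almost surely nonsingular, and that no equation holds at a fixed point with positive probability. We prove that the levels are within $2m\varepsilon$, in total variation, of independent uniform variables, where $\varepsilon$ is the probability of the rarer sign of $\det B$. No moments are needed. For independent, identically distributed normal row disturbances we remove the factor $m$ and determine $P(B\notin K)$ within a factor of 3.

In § 3 the row disturbances are independent and identically distributed, and $c$ is nonrandom. For normal disturbances, the star domain condition alone implies that $\mu$ is asymptotically normal. The variance is that of [1] multiplied by an explicit factor $1/(1-\kappa)$, which may tend to infinity. We obtain the same limit for nonnormal rows with dependent components, under a moment condition of order greater than 2, provided that $\kappa$ stays away from 1 and two negligibility conditions hold.

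In § 4 the optimal basis may change. Suppose that $b$ is nonrandom, the columns are independent, the costs have regular conditional densities, and the feasible set is nonempty and bounded. Suppose also that the feasible bases are nondegenerate and have nonrandom subscripts and determinant signs. Then $\mu$ has exactly the distribution of the optimum of a chance-constrained program with independent uniform levels. This covers Leontief substitution models, for which the density of the optimal prices is a single determinant. The classical treatment of a random technology matrix, as in BEREANU [2], sums over the bases.

Several special cases have precedents. For triangular systems the uniformity of the levels is the theorem of ROSENBLATT [3], and for one normal equation the approximation is found in HINKLEY [4]. The case $\varepsilon=0$ is a probabilistic counterpart of the theorems on cuts of well separated sets of BÁRÁNY, HUBARD and JERÓNIMO [5] and STEIGER and ZHAO [6], and of the refined index bijection of GÄRTNER, MORRIS and RÜST [7]; see also [8]. Our bound needs no separation. Formula (2.3) is an instance of the signed Kac–Rice formula and its product rule, for which see MATHIS and STECCONI [9].

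The factor $1/(1-\kappa)$ occurs in the work of BORDENAVE and CAPITAINE [10] on outlying eigenvalues; see also [11]. There the disturbance has independent, identically distributed entries with at least four moments, and the unperturbed matrix has bounded norm and bounded inverse. Those papers also treat complex matrices and localized vectors, which our nonnormal theorem does not.

## 2 Random linear equations and their levels

Consider the system

$$a_i'x=b_i,\qquad i=1,\dots,m, \tag{2.1}$$

where the pairs $(a_i,b_i)$ are independent. The dependence within a pair is arbitrary. Let $B$ have the rows $a_i'$, and put

$$X=B^{-1}b,\qquad p_i(x)=P(b_i\le a_i'x),\qquad p=(p_1,\dots,p_m).$$

If $B$ is singular we give $X$ and $p(X)$ a fictitious value outside $\mathbb R^m$. Let $U$ be uniform on the unit cube. We denote by $\delta$ the total variation distance between the distributions of $p(X)$ and $U$, that is, the largest difference of their probabilities.

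We shall compare (2.1) with the *level equations*

$$p_i(x)=U_i,\qquad i=1,\dots,m. \tag{2.2}$$

Let $N_\Omega$ be the number of their solutions in a set $\Omega$, and $N$ the total number. The following regularity condition will be used.

**(C)** Given $a_i$, the variable $b_i$ has a density $\varphi_i(t\mid a_i)$, continuous in $t$, and $E[\,|a_i|\sup_t\varphi_i(t\mid a_i)]<\infty$.

**LEMMA 1** *Under (C) the map $p$ is continuously differentiable. If $J$ is its Jacobian determinant, then for bounded Borel functions $h$ and Borel sets $\Omega$,*

$$E[h(X)\operatorname{sgn}\det B]=\int hJ\,dx, \tag{2.3}$$

$$P(X\in\Omega)\ge\int_\Omega|J|\,dx=EN_\Omega. \tag{2.4}$$

*Moreover $\delta=P(N=0)$.*

*Proof.* By dominated convergence, $\nabla p_i(x)=E[a_i\varphi_i(a_i'x\mid a_i)]$, and this is continuous. The determinant is multilinear and the rows are independent, so

$$J(x)=E\Big[\det B\prod_i\varphi_i(a_i'x\mid a_i)\Big].$$

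Given a nonsingular $B$, the density of $X$ is $|\det B|\prod_i\varphi_i(a_i'x\mid a_i)$. This proves (2.3) and the inequality in (2.4). The equality in (2.4) is the area formula.

By (2.4), the distribution of $p(X)$ dominates Lebesgue measure on the range of $p$. It gives no mass to the rest of the cube. Hence $\delta$ is the volume of that remaining part. $\square$

In particular, $X$ and $U$ can be realized together so that $X$ solves (2.2) with probability $P(N\ge1)$. The problem is thus reduced to the existence of a solution.

**THEOREM 1** *Let the pairs $(a_i,b_i)$ be independent, let $B$ be almost surely nonsingular, and let $P(a_i'x=b_i)=0$ for all $i$ and $x$. Put*

$$\varepsilon=\min\{P(\det B>0),\,P(\det B<0)\},$$

*and let $\varepsilon_i$ be the probability that $\det B$ changes sign when its $i$th row is replaced by an independent copy. Then*

$$\delta\le2\varepsilon+\sum_{i=2}^m\varepsilon_i\le2m\varepsilon. \tag{2.5}$$

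*If $\varepsilon=0$ and (C) holds, then (2.2) has almost surely exactly one solution. Both this solution and $X$ have the density $|J|$.*

*Proof.* The second inequality follows from $\varepsilon_i\le2\varepsilon$. For the first, suppose to begin with that (C) holds. Changing the sign of one equation if necessary, we may assume that $\varepsilon=P(\det B<0)$. Define

$$D(u)=\sum_{x:\,p(x)=u}\operatorname{sgn}J(x).$$

By Lemma 1 and the area formula, $D$ is integrable on the cube, and

$$\int D\,du=1-2\varepsilon,\qquad \delta\le\int(1-D)^+du. \tag{2.6}$$

Fix $i$, and let $v$ be the vector of cofactors of the $i$th row, so that $\det B=v'a_i$. The other equations determine a random line $z+tv$, where we choose $z$ orthogonal to $v$. We claim that, for $\psi$ continuously differentiable on the closed cube,

$$\int D\,\frac{\partial\psi}{\partial u_i}\,du=E\int_{-\infty}^{\infty}\frac{d}{dt}\psi(p(z+tv))\,dt. \tag{2.7}$$

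Indeed, the left side is the integral over $\mathbb R^m$ of the determinant obtained from $J$ by replacing $\nabla p_i$ with $\nabla(\psi\circ p)$. By multilinearity this determinant equals

$$E\Big[v'\nabla(\psi\circ p)(x)\prod_{j\ne i}\varphi_j(a_j'x\mid a_j)\Big].$$

The substitution $t=v'x/|v|^2$, $b_j=a_j'x$ $(j\ne i)$ preserves volume and gives (2.7). Fubini's theorem applies because each $p_j$, being an average of indicators of half-spaces, has variation at most 1 on every line.

Let $\vartheta$ be the conditional probability of $\det B>0$, given the rows other than the $i$th. At the two ends of the line, $p_i$ tends to $\vartheta$ and $1-\vartheta$. Also $\varepsilon_i=2E[\vartheta(1-\vartheta)]$.

Write $M_i$ for averaging over $u_i$. For a smooth $h$ with $0\le h\le1$, let $\psi$ be the integral of $h-M_ih$ in the $i$th variable from $0$ to $u_i$. Then

$$|\psi|=\Big|(1-u_i)\int_0^{u_i}h-u_i\int_{u_i}^1h\Big|\le u_i(1-u_i),$$

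and (2.7) yields

$$\int h\,(D-M_iD)\,du=\int(h-M_ih)\,D\,du\le\varepsilon_i.$$

Approximating an indicator by such functions $h$, and noting that $D-M_iD$ has integral zero, we obtain

$$\int(M_iD-D)^+du=\int(D-M_iD)^+du\le\varepsilon_i.$$

Put $\bar D=M_2\cdots M_mD$. Since $\bar D-D=\sum_{i\ge2}M_2\cdots M_{i-1}(M_iD-D)$, Jensen's inequality gives

$$\int(\bar D-D)^+du\le\sum_{i=2}^m\varepsilon_i.$$

Next use (2.7) with $i=1$ and $\psi=\int_0^{u_1}h$, where $h\ge0$ is a smooth function of one variable. This gives $\int h\bar D\le\int h$, so $\bar D\le1$ almost everywhere. Hence $\int(1-\bar D)^+=2\varepsilon$, and (2.6) proves (2.5).

If $\varepsilon=0$, then $N\ge1$ almost surely, while $EN\le1$ by (2.4). So $N=1$, and Lemma 1 gives both densities.

To remove (C) from (2.5), add $\tau(1+|a_i|)g_i$ to $b_i$, where the $g_i$ are new independent standard normal variables. The new system satisfies (C) and has the same matrix. As $\tau\to0$ we have $X^\tau\to X$. Since $P(a_i'x=b_i)=0$, we also have $p^\tau(x_\tau)\to p(x)$ whenever $x_\tau\to x$. Thus $p^\tau(X^\tau)\to p(X)$ almost surely, and a total variation bound is preserved under weak limits. $\square$

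Since $\varepsilon\le P(B\notin K)$, the star domain condition makes the levels asymptotically uniform if it holds with error $o(1/m)$. We do not know whether the factor $m$ can be removed in general. In the following case it can.

From here to the end of § 3, write $B=B_0+\Xi$ with $B_0$ nonrandom and nonsingular. Let $\xi_i'$ be the rows of $\Xi$ and $\beta_i$ the components of $b-b_0$. We suppose that the $(\xi_i,\beta_i)$ are independent copies of a pair $(\xi,\beta)$ with expectation 0 and finite variances. Introduce the notations

$$R_0=B_0^{-1},\qquad x_0=R_0b_0,\qquad \eta(x)=\beta-\xi'x,\qquad s(x)^2=E\eta(x)^2,$$

$$s_0=s(x_0),\qquad w=-R_0'\xi,\qquad T=Eww',\qquad \kappa=\operatorname{tr}T,\qquad \gamma=E[\eta(x_0)w].$$

For every nonrandom vector $z$ we have

$$\eta(x_0+R_0z)=\eta(x_0)+w'z. \tag{2.8}$$

**THEOREM 2** *Suppose in addition that $(\xi,\beta)$ is jointly normal. Let $g$ be a standard normal vector in $\mathbb R^m$, and put $q=P(g'Tg\ge1)$. Then*

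$$P\Big(\frac{\det B}{\det B_0}<0\Big)=\frac q2,\qquad \frac q2\le P(B\notin K)\le\frac{3q}2. \tag{2.9}$$

*If $s_0>0$ and $g'Tg<1$, let $S$ be the positive root of*

$$(1-g'Tg)S^2-2(\gamma'g)S-s_0^2=0. \tag{2.10}$$

*For $s_0>0$ and every Borel set $\Omega$,*

$$0\le P(X\in\Omega)-P(g'Tg<1,\ x_0+SR_0g\in\Omega)\le q. \tag{2.11}$$

*Proof.* The determinant is a nonzero polynomial on the affine space supporting $B$, so $B$ is almost surely nonsingular.

Suppose first that $\beta$ has positive conditional variance given $\xi$. Then (C) holds and

$$p_i(x)=\Phi\big((B_0x-b_0)_i/s(x)\big),$$

where $\Phi$ is the standard normal distribution function. With $U_i=\Phi(g_i)$, the level equations become $x=x_0+s(x)R_0g$. By (2.8) they are solved by $x_0+SR_0g$ when $g'Tg<1$. In this case, therefore, $\delta\le q$, and (2.4) gives the left inequality in (2.11).

In the degenerate case we add to $\beta$ an independent normal variable whose variance tends to 0, and pass to the limit with nonnegative bounded continuous test functions. The right inequality in (2.11) follows from the left one applied to the complement of $\Omega$.

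In proving (2.9) we may take $b$ standard normal and independent of $B$. With $\Sigma=E\xi\xi'$, the map $x\mapsto x/\sqrt{1+x'\Sigma x}$ is an orientation preserving diffeomorphism of $\mathbb R^m$ onto $\{z:z'\Sigma z<1\}$. Hence

$$\int J\,dx=(1-q)\operatorname{sgn}\det B_0.$$

By (2.3) this proves the equality in (2.9), and the lower bound follows.

For the upper bound, let $V$ be a singular matrix in the support of $B$. There is an orthogonal reflection $O$ with $OV=V$, and $O\Xi$ has the distribution of $\Xi$. Therefore, for $t>0$,

$$\det(V+t\Xi)\ \text{takes each sign with probability }1/2. \tag{2.12}$$

Let $\Xi_t$, $0\le t\le1$, be a Brownian motion with $\Xi_1=\Xi$. Let $H$ be the event that $B_0+\Xi_t$ is singular for some $t$, and $F$ the event that $\det B/\det B_0>0$. Then $F^c\subset H$. The strong Markov property and (2.12) give

$$P(H\cap F)=P(H\cap F^c)=q/2.$$

Now condition on a value of $\Xi$ for which $F$ occurs and $B\notin K$. Let $t\in(0,1)$ be the first number for which $B_0+t\Xi$ is singular. The Brownian bridge is independent of $\Xi$, and its value at $t$ is distributed as $\sqrt{t(1-t)}$ times a copy of $\Xi$. By (2.12), the conditional probability of $H$ is at least $1/2$. Thus

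$$P(F,\ B\notin K)\le2P(H\cap F)=q.$$

Adding $P(F^c)$ completes the proof. $\square$

The event $B\notin K$ means that $R_0\Xi$ has a real eigenvalue at most $-1$. So (2.9) estimates the tail of the extreme real eigenvalue for every size and every $B_0$. When $T$ is a multiple of the identity, the asymptotic tail is given in [12]. The reflection argument also relates the equality in (2.9) to the hitting time distributions of Wishart processes in [13].

## 3 Limit distributions without a negligible remainder

We now consider a sequence of systems with independent, identically distributed row disturbances, and omit the index of the sequence. Let $c$ be nonrandom, and put

$$\mu=c'X,\qquad \mu_0=c'x_0,\qquad y_0=R_0'c,\qquad \sigma=|y_0|s_0.$$

Here $\sigma$ is the dispersion of the linear Taylor term, and we suppose it to be positive. The sign $\Rightarrow$ denotes convergence in probability, and $\|T\|$ is the largest eigenvalue of $T$.

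**THEOREM 3** *Let $(\xi,\beta)$ be jointly normal. Then $P(B\in K)\to1$ if and only if*

$$\kappa<1\ \text{eventually},\qquad \frac{\operatorname{tr}T^2}{(1-\kappa)^2}\to0. \tag{3.1}$$

*In this case, for every $t$,*

$$P\Big(\frac{\sqrt{1-\kappa}}{\sigma}(\mu-\mu_0)<t\Big)\to\Phi(t). \tag{3.2}$$

*Proof.* By (2.9), $P(B\in K)\to1$ is equivalent to $q\to0$. The variable $g'Tg$ has expectation $\kappa$ and variance $2\operatorname{tr}T^2$, so (3.1) implies $q\to0$.

If (3.1) fails, then along a subsequence $T\ne0$ and $1-\kappa\le C\sqrt{\operatorname{tr}T^2}$ for some $C>0$. Diagonalizing $T$, we get

$$q\ge P\Big(\sum_i\theta_i(g_i^2-1)\ge C\Big),\qquad \theta_1\ge\theta_2\ge\dots\ge0,\quad\sum_i\theta_i^2=1.$$

If $\theta_1\to0$, this probability has a positive limit by the central limit theorem. Otherwise we may suppose $\theta_1$ bounded away from 0. The first term then exceeds $C+2$ with probability bounded away from 0. Independently, the sum of the other terms exceeds $-2$ with probability at least $1/2$. In either case $q$ does not tend to 0.

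Under (3.1) we have $(1-g'Tg)/(1-\kappa)\Rightarrow1$. By the Cauchy–Schwarz inequality,

$$|\gamma|^2/s_0^2\le\|T\|\le\sqrt{\operatorname{tr}T^2}=o(1-\kappa).$$

Hence (2.10) gives $S\sqrt{1-\kappa}/s_0\Rightarrow1$. By (2.11) we may replace $\mu-\mu_0$ with $S\,y_0'g$, and (3.2) follows. $\square$

For these normal systems, under the star domain condition, the normalization used in [1] is therefore correct exactly when $\kappa\to0$.

For other distributions the level equations involve a quantile function that depends on the unknown $x$. Since quantile functions are monotone, this dependence can be controlled regardless of the dimension.

Fix $r>2$ and $L$. Let $\mathcal F$ consist of the continuous nondecreasing functions on $(0,1)$ with

$$\int f=0,\qquad\int f^2=1,\qquad\int|f|^r\le L^r.$$

Such functions satisfy

$$|f(t)|\le L\min(t,1-t)^{-1/r}. \tag{3.3}$$

By Helly's selection theorem and dominated convergence, $\mathcal F$ has compact closure in $L^2(0,1)$. The next lemma is a vector version of the familiar tightness of weighted empirical processes.

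**LEMMA 2** *For each $m$ let $v_1,\dots,v_m$ be vectors in a Euclidean space, with $\sum\|v_i\|^2\le1$ and $\max\|v_i\|\to0$. Put $W(f)=\sum f(U_i)v_i$. If $\theta_m\to0$, then*

$$\sup\{\|W(f)-W(\tilde f)\|:\ f,\tilde f\in\mathcal F,\ \|f-\tilde f\|_2\le\theta_m\}\Rightarrow0.$$

*Proof.* Put $Z(t)=\sum(t-1_{\{U_i\le t\}})v_i$, so that $W(f)=\int Z\,df$. The process $Z(t)/(1-t)$ is a martingale. For $t\le1/2$, Doob's inequality gives

$$E\sup_{[0,t]}\|Z\|^2\le Ct,\qquad E\sup_{[0,t]}\|Z\|^4\le C\big(t^2+t\max\|v_i\|^2\big).$$

By symmetry these bounds also hold on $[1-t,1]$, and for the increments of $Z$ on any interval of length $t$.

Let $k\ge2$ be a power of 2, and let $Z_k$ interpolate $Z$ linearly between the multiples of $1/k$. For $t=2^{-j}$ the first bound also holds for $Z_k$, at both ends of the interval. Summing the second bound over the $k$ cells gives

$$E\sup\|Z-Z_k\|^4\le C\big(k^{-1}+\max\|v_i\|^2\big).$$

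Divide $(0,1)$ into $[2^{-l},1-2^{-l}]$ and dyadic intervals approaching the endpoints. By (3.3),

$$E\sup_{f\in\mathcal F}\Big\|\int(Z-Z_k)\,df\Big\|\le C\sum_{j\ge l}2^{j/r-j/2}+C2^{l/r}\big(k^{-1}+\max\|v_i\|^2\big)^{1/4}.$$

Integration by parts bounds $\|\int Z_k\,d(f-\tilde f)\|$ by $\theta_m$ times the $L^2$ norm of $dZ_k/dt$. The expectation of this norm is at most $\sqrt k$. Now let $m$, then $k$, then $l$ tend to infinity. $\square$

**THEOREM 4** *Let $m\to\infty$, and let the $(\xi_i,\beta_i)$ be independent copies of a centered pair $(\xi,\beta)$ satisfying the following conditions.*

*(1) There are constants $r>2$ and $L$ such that $E|\zeta|^r\le L^r(E\zeta^2)^{r/2}$ for every linear combination $\zeta$ of the components of $(\xi,\beta)$.*

*(2) $\limsup\kappa<1$ and $\|T\|\to0$.*

*(3) $\max_i|y_{0i}|/|y_0|\to0$.*

*Then $B$ is nonsingular with probability tending to 1, and (3.2) holds.*

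*Proof.* We may take $r\le3$. Add to the $\beta_i$ independent normal variables with a common positive variance. For each $m$ choose it so small that $\sigma$ changes by a factor tending to 1 and, on the event that $B$ is nonsingular, the change in $\mu$ divided by $\sigma$ tends to 0 in probability. Then (C) holds, and (1) holds with a larger $L$. After rescaling $b$ we may suppose that $s_0=1$. Write $\eta_0=\eta(x_0)$.

Let $f_x$ be the quantile function of $\eta(x)/s(x)$. It belongs to $\mathcal F$, and $f_x(u)$ is continuous in $x$. With $f_x$ applied componentwise, the level equations read

$$x=x_0+s(x)R_0f_x(U). \tag{3.4}$$

Let $f^*$ be the quantile function of $\sqrt{1-\kappa}\,\eta_0+|w|g_0$, where $g_0$ is an independent standard normal variable. This sum has variance 1. By Minkowski's inequality, $f^*\in\mathcal F$ after a further enlargement of $L$. Writing $\hat f(t)=\int e^{itf(u)}du$, we have

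$$\hat f^*(t)=E\exp\big(it\sqrt{1-\kappa}\,\eta_0-t^2|w|^2/2\big).$$

*Uniform estimates.* Regard the linear combinations of the components of $(\xi,\beta)$ as a Euclidean space, with covariance as scalar product. Let $E_0$ denote expectation over this pair alone, taken independent of $U$. Put $W(f)=\sum_jf(U_j)w_j$. We claim that for each $t$, uniformly in $f\in\mathcal F$,

$$\|W(f)\|-\sqrt\kappa\Rightarrow0,\qquad \langle\eta_0,W(f)\rangle\Rightarrow0, \tag{3.5}$$

$$E_0\exp\big(it(\sqrt{1-\kappa}\,\eta_0+W(f))\big)-\hat f^*(t)\Rightarrow0. \tag{3.6}$$

All three expressions are Lipschitz functions of $W(f)$, with constants independent of $m$. By Lemma 2 and the total boundedness of $\mathcal F$, it suffices to treat one fixed $f$.

We have $\|W(f)\|^2=\sum_{j,k}T_{jk}f(U_j)f(U_k)$. Since $\max T_{jj}\to0$, the diagonal part minus $\kappa$ tends to 0 by the weak law of large numbers. The remaining part has second moment at most $2\operatorname{tr}T^2\le2\kappa\|T\|\to0$. The second moment of $\langle\eta_0,W(f)\rangle$ is $|\gamma|^2\le\|T\|$. This proves (3.5).

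Denote the first term of (3.6) by $G$. We have

$$|\hat f(z)-e^{-z^2/2}|\le C|z|^r,\qquad \sum_jE|w_j|^r\le L^r\sum_jT_{jj}^{r/2}\to0.$$

Integrating first over $U$, we find that $EG=\hat f^*(t)+o(1)$. In the same way, with a tilde marking an independent copy,

$$E|G|^2=E\exp\big(it\sqrt{1-\kappa}\,(\eta_0-\tilde\eta_0)-t^2|w-\tilde w|^2/2\big)+o(1).$$

Since $E(w'\tilde w)^2=\operatorname{tr}T^2\to0$, we may replace $|w-\tilde w|^2$ with $|w|^2+|\tilde w|^2$. Thus $E|G|^2=|\hat f^*(t)|^2+o(1)$, which proves (3.6).

*Existence of a solution.* There is a constant $\lambda<1$ such that $\sup_{\mathcal F}\|W(f)\|\le\lambda$ with probability tending to 1. Denote the right side of (3.4) by $\Psi(x)$. On this event (2.8) gives

$$s(\Psi(x))\le1+\lambda s(x).$$

So $\Psi$ maps the nonempty closed convex set $\{x:s(x)\le1/(1-\lambda)\}$ continuously into itself. The image is bounded by (3.3), and Brouwer's theorem gives a solution of (3.4). By Lemma 1 we can realize $X$ and $U$ together so that, with probability tending to 1, $B$ is nonsingular and $X$ solves (3.4).

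*The limit.* On that event put $S=s(X)$. With $X$ held fixed, (2.8) gives

$$\eta(X)/S=\eta_0/S+W(f_X).$$

The left side has norm 1, so (3.5) implies $1/S-\sqrt{1-\kappa}\Rightarrow0$. Then (3.6) gives $\hat f_X(t)-\hat f^*(t)\Rightarrow0$ for each $t$, whence

$$\int|\hat f_X(t)-\hat f^*(t)|e^{-|t|}dt\Rightarrow0.$$

On the compact closure of $\mathcal F$ this distance is continuous and separates points, because a nondecreasing function is determined almost everywhere by its distribution. It follows that $\|f_X-f^*\|_2\Rightarrow0$.

Finally,

$$\mu-\mu_0=S\sum_iy_{0i}f_X(U_i).$$

Lemma 2, with $v_i=y_{0i}/|y_0|$, allows us to replace $f_X$ with the nonrandom $f^*$. Lyapunov's theorem and condition (3) now give (3.2). $\square$

## 4 Consequences for random linear programs

We return to (1.1). Let $b$ be nonrandom, and let $a_j$ now denote the $j$th *column* of $A$. Suppose that the pairs $(a_j,c_j)$ are independent and satisfy (C), with $c_j$ in place of $b_i$. Put

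$$p_j(y)=P(c_j\le a_j'y).$$

This is the probability that activity $j$ makes no profit at the prices $y$. With independent uniform $U_1,\dots,U_n$, consider the chance-constrained program

$$\nu=\inf b'y,\qquad p_j(y)\ge U_j,\quad j=1,\dots,n. \tag{4.1}$$

It need not be convex.

Call a set $I$ of $m$ subscripts a *permanent basis* if, almost surely, the submatrix $A_I$ has a determinant of one fixed nonzero sign and $A_I^{-1}b>0$. Let $\alpha$ be the probability that no permanent basis is optimal in (1.1).

**THEOREM 5** *Let $b$ be nonrandom, and let the pairs $(a_j,c_j)$ be independent and satisfy (C). Then (1.1) and (4.1) can be realized together so that, with probability at least $1-\alpha$, the dual of (1.1) and the program (4.1) have the same unique optimal solution $Y$, and $\mu=\nu$. For a permanent basis $I$ and a Borel set $\Omega$,*

$$P(I\text{ is optimal},\ Y\in\Omega)=\int_\Omega\big|\det(\nabla p_j(y))_{j\in I}\big|\prod_{j\notin I}p_j(y)\,dy. \tag{4.2}$$

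*Proof.* Fix a permanent basis $I$. Let $Y_I$ solve $a_j'y=c_j$, $j\in I$, and let $y_I$ solve $p_j(y)=U_j$, $j\in I$. By Theorem 1, both are almost surely well defined and have the density $|\det(\nabla p_j)_{j\in I}|$.

The basis $I$ is nondegenerate. It is therefore optimal exactly when $c_j\le a_j'Y_I$ for all $j\notin I$, and $Y_I$ is then the unique dual optimum. Independence gives (4.2). Equality in any of these inequalities has probability 0, so almost surely at most one permanent basis is optimal.

Let $F_I$ be the event that $U_j<p_j(y_I)$ for all $j\notin I$. Then $P(F_I,\ y_I\in\Omega)$ also equals the right side of (4.2). We show that, almost surely on $F_I$, the point $y_I$ is the unique optimum of (4.1).

Hold $U$ fixed, and let $y$ be feasible. For $j\in I$,

$$0\le p_j(y)-p_j(y_I)=\bar a_j'(y-y_I),$$

where

$$\bar a_j=E[\omega_ja_j],\qquad \omega_j=\int_0^1\varphi_j\big(a_j'(y_I+t(y-y_I))\mid a_j\big)\,dt.$$

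The form of the density shows that $\nabla p_j(y_I)\ne0$ almost surely. Since $\varphi_j$ is continuous in its first argument, the nonnegative weight $\omega_j$ is then positive with positive probability.

Apply multilinearity and independence to the determinant of the $\bar a_j$ and to each numerator in Cramer's rule. All of them have the same strict sign as the corresponding determinants for $A_I$. Hence the $\bar a_j$ are linearly independent, and $b=\sum_{j\in I}\bar x_j\bar a_j$ with every $\bar x_j>0$. It follows that $b'y\ge b'y_I$, with equality only for $y=y_I$.

On $F_I$ the constraints active at the optimum are exactly those in $I$, so these events too are almost surely disjoint. Summing (4.2) over the permanent bases gives a measure of mass $1-\alpha$ common to the optimal solutions of the two programs. This yields the required joint realization. $\square$

One inequality needs no permanent bases at all:

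$$P(\mu<t)\ge P(\nu<t), \tag{4.3}$$

where $\mu=-\infty$ if (1.1) is infeasible. To see this, exchange the constraints one at a time, as in the percolation comparison of McDIARMID [14]. If $F$ is the set determined by $b'y<t$ and all constraints but the $j$th, then conditionally on those constraints,

$$P(p_j(y)\ge U_j\text{ for some }y\in F)\le\sup_Fp_j\le P(a_j'y\ge c_j\text{ for some }y\in F).$$

After $n$ exchanges, weak duality gives (4.3).

If the feasible set is almost surely nonempty and bounded, $A$ has rank $m$, and all feasible bases are permanent, then $\alpha=0$. The next case shows that this allows large variations of $A$.

**COROLLARY** *Under the assumptions of Theorem 5, let $b>0$, and let the columns be divided into nonempty groups $G_1,\dots,G_m$. For $j\in G_i$ suppose that $a_j=e_i-\pi_j$, where $e_i$ is the $i$th unit vector and $\pi_j$ is a nonnegative random vector whose components have sum less than 1. Put*

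$$Q_i(y)=\prod_{j\in G_i}p_j(y).$$

*Then the dual optimum $Y$ has the density $\det(\partial Q_i/\partial y_k)$, and $Q_1(Y),\dots,Q_m(Y)$ are independent and uniform on $(0,1)$.*

*Proof.* A feasible solution uses a column from every group. Conversely, one column from each group gives the identity matrix minus a nonnegative matrix $\Pi$ with column sums less than 1. Its determinant is positive and its inverse is $\sum_{k\ge0}\Pi^k$, so the basis is permanent. Adding the equations shows that the feasible set is bounded. Thus $\alpha=0$.

With the columns in the order of the groups, the determinants in (4.2) are nonnegative. By the product rule and multilinearity, the sum of the integrands is $\det(\partial Q_i/\partial y_k)$.

Suppose that this determinant is positive at $y$ and that $Q(\tilde y)=Q(y)$. The average of $\nabla Q_i$ over the segment from $y$ to $\tilde y$ has a positive sum of components, and all components but the $i$th are nonpositive. These averages form a strictly diagonally dominant matrix, and each is orthogonal to $\tilde y-y$. Hence $\tilde y=y$. By the area formula, $Q(Y)$ has a density at most 1 on the unit cube, so it is uniform. $\square$

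In a discounted Markov decision process, the groups are the states, the columns are the actions, $c_j$ is a reward, and $\pi_j$ is a transition vector multiplied by the discount factor. The corollary then gives the exact distribution of the optimal value function. The recursion for value distributions of LUIS et al. [15] concerns a fixed policy in an acyclic process. The corollary allows cycles and includes the optimization over policies, although it requires random rewards satisfying (C).

We conclude with the situation of [1], in which one basis is optimal with probability tending to 1. If its equations satisfy the assumptions of Theorem 3, including (3.1), or those of Theorem 4, then (3.2) holds for the optimum of the program.

Such stability of the basis does not force $\kappa$ to be small. Let $e$ be the vector of ones, let $n=m$, $c=e$ and $b_0=me$, and let $B_0$ be the identity. For a fixed $\kappa\in(0,1)$, take $\xi$ normal with covariance $\kappa/(m-1)$ times the projection orthogonal to $e$. Take $\beta$ standard normal and independent of $\xi$. Then $s_0=1$ and $\gamma=0$, and (2.11) shows that $X>0$ with probability tending to 1.

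In this example the limits $\mu_0\pm1.96\sigma$ cover the optimum with limiting probability $2\Phi(1.96\sqrt{1-\kappa})-1$, which is about $0.67$ for $\kappa=3/4$. Replacing $\sigma$ with $\sigma/\sqrt{1-\kappa}$ restores the level $0.95$. The only additional computation is one trace, formed from the inverse of the expected basis and the covariance matrix of a row.
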